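\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[authoryear,comma]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Which playing sequences can lead to equilibrium?]{Which playing sequences can lead to equilibrium? An electrical criterion for best-response dynamics in many-action random games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a large random game, the best-response dynamic almost never finds a pure Nash equilibrium if players move in a fixed cyclic order, but often finds one if they move in random order. We ask which feature of the order is responsible, for a fixed number $n\ge3$ of players with $m\to\infty$ actions each. The patterns that occur infinitely often in a playing sequence form a tree. If simple random walk on this tree is recurrent, the dynamic converges with vanishing probability, even when the starting point in the sequence is chosen with knowledge of the game and the initial profile. If the walk is transient and the gaps between each player's turns are bounded, then some starting point leads to equilibrium with a positive limiting probability, which we determine exactly. For sequences with bounded gaps, the same criterion decides whether cutting and rejoining the sequence ever more rarely can give a single order that succeeds in a positive fraction of games. We also find the exact limiting probability of convergence for a class of random orders that includes reshuffling in every round. Finally, a sequence fails in almost all games if only $O(k\log k)$ patterns of length $k$ occur in it infinitely often, whereas $O(k\log^{1+\varepsilon}k)$ such patterns can suffice for a positive fraction.
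\end{abstract}
\maketitle

\section{Introduction}

Under the best-response dynamic, players take turns to adopt an action that is optimal against the current actions of the others. In a potential game without ties, this process ends at a pure Nash equilibrium (PNE) provided that everyone keeps getting a turn \citep{MS}. In a general game the order of turns matters. This paper asks which orders can lead to equilibrium in a non-negligible fraction of all games.

The question comes from \citet{H}, who call the order the \emph{playing sequence} and evaluate it on games with independent random payoffs. For a fixed number $n$ of players with $m$ actions each, they prove that the clockwork sequence $1,2,\dots,n,1,2,\dots$ leads to a PNE with probability $m^{-(n-1)/2+o(1)}$. The random sequence, in which each mover is drawn uniformly, does much better. With many players it almost always finds a PNE if there is one \citep{ACSZ,J23}. For fixed $n\ge3$ and large $m$, which is our regime, \citet{J26} determine which equilibria can be reached when the order is unrestricted. Their theorem gives the random sequence a limiting success probability just below $1-1/e$, the limiting probability that a PNE exists \citep{RS}.

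Little is known between these extremes. \citet{H} simulate periodic sequences. Update orders have also been compared in random potential games \citep{DG} and used to classify weakly acyclic games \citep{AS}. We know of no result that identifies the property of a sequence which separates the two behaviors.

That property turns out to be neither randomness nor aperiodicity. To see what it is, work backwards from an equilibrium. Given a list of the last $k$ movers, the expected number of ways to arrive is about one, whatever the value of $k$. The ways to arrive therefore form a critical branching process, which dies out. A playing sequence may offer many lists, however, and lists with the same ending share their first generations. Whether some line of descent survives depends on how quickly the lists branch. The right measure is the electrical conductance of the tree that they form, which we call the \emph{history tree} of the sequence.

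We attach to each sequence $s$ a number $\theta(s)\in[0,1]$ that is positive exactly when simple random walk on the history tree is transient. Theorem \ref{thm:main} shows that the probability of convergence is asymptotically at most $1-e^{-\theta(s)}$, even if one may choose where in $s$ to start after seeing the game and the initial profile. With that freedom, the bound is attained by every sequence in which the gaps between each player's turns are bounded.

The other results concern a single run, with an order that does not depend on the game. Theorem \ref{thm:blocks} shows that $1-e^{-\theta}$ is the exact limiting probability of convergence for two families of random sequences. Theorem \ref{thm:splice} shows that a sequence with bounded gaps can be made successful by increasingly rare cuts and joins if and only if its tree is transient. Corollary \ref{cor} locates, up to a factor $\log^\varepsilon k$, the least number of recurring patterns of length $k$ that a successful sequence can have. We do not prove that transience suffices for a single run of an arbitrary unaltered sequence; that question remains open.

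Several tools come from earlier work. \citet{J26} explore backwards from an equilibrium with a single-type Poisson branching process, and ours is a multitype version of theirs. The comparison of survival with conductance is due to \citet{L92}, with the constant of \citet{M98}. Generating best responses as they are needed is the coupling of \citet{H}. A second moment argument over input words is used for random automata by \citet{CP}.

The main difficulty is to connect the initial profile to the backward process when the sequence offers very few patterns. We weight the patterns by the electrical current and estimate the probability that two of them lead to the same place. Similar patterns can rejoin cheaply, because a move changes only one coordinate. We show that it is enough to exclude such rejoining at $O(\log m)$ positions of each path, chosen according to the current.

Section \ref{sec:def} gives definitions, Section \ref{sec:res} states the results, and Section \ref{sec:ex} works through examples. Proofs are in the appendix.

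\section{Best-response dynamics in games}\label{sec:def}

\subsection{Random games}
Fix $n\ge3$. In the game $G_{n,m}$, each player $i\in[n]$ has action set $[m]$, and all payoffs are independent draws from one atomless distribution. Put $q:=m^{n-1}$. Unless stated otherwise, limits are taken as $m\to\infty$ with everything else fixed, and ``with high probability'' means with probability tending to one.

A \emph{line} of \emph{direction} $i$ is a set of $m$ action profiles obtained by fixing the actions of all players except $i$. The fixed actions are its \emph{coordinates}. There are $q$ lines of each direction. The \emph{response} of a line is player $i$'s best response to its coordinates, and its \emph{winner} is the profile on the line at which $i$ plays that response. Responses of different lines are independent and uniform on $[m]$. A PNE is a profile that is the winner of all $n$ lines through it.

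We draw an arc $\ell\to\ell'$ if $\ell'\ne\ell$ and $\ell'$ contains the winner of $\ell$. Walks always follow these arcs. A \emph{plane} is a set of profiles obtained by fixing the actions of all but two players.

\subsection{Playing sequences}
A \emph{playing sequence} is a map $s:\mathbb N\to[n]$, and a \emph{word} is a finite nonempty string of players. A second consecutive turn changes nothing, so we assume that consecutive letters always differ. When words are concatenated, a letter repeated at a joint is written once. A \emph{round} is a word containing each player exactly once.

A word or sequence is \emph{$D$-fair} if every $D$ consecutive letters include all the players. A sequence has \emph{bounded gaps} if it is $D$-fair for some $D$.

\subsection{Convergence}
The initial profile $\bA^0$ is uniform and independent of the game. At time $t$ the dynamic uses the line $\ell_t$ of direction $s(t)$ through $\bA^{t-1}$, and $\bA^t$ is the winner of $\ell_t$. The dynamic \emph{converges} if some $\bA^t$ is a PNE. A word generates a finite \emph{path} of lines and profiles in the same way, and it \emph{succeeds} if its last profile is a PNE.

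Equilibrium is \emph{reachable along $s$} if, for some $t\ge0$, the dynamic started at $\bA^0$ with playing sequence $s(t+1),s(t+2),\dots$ converges. Here $t$ may depend on the game and on $\bA^0$.

\subsection{History trees}
A \emph{language} is a set of words that contains every consecutive subword of each of its members. A word is \emph{persistent} in $s$ if it occurs in $s$ infinitely often. The persistent words form a language $\cL(s)$. We write $p(k)$ for the number of words of length $k$ in the language under discussion, so for a sequence $p(k)$ counts persistent words.

The \emph{history tree} of a language $\cL$ has a root, joined to the one-letter words of $\cL$, and an edge from $w$ to each word $jw\in\cL$ obtained by writing one more letter in front of $w$. Moving away from the root means looking further into the past. The tree is called transient or recurrent according to the behavior of simple random walk on it.

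Give each edge unit resistance. Let $c(w)$ be the effective conductance from the parent of $w$ to infinity, through $w$ and its descendants. Then $c(\cL):=\sum_i c(i)$ is the conductance from the root to infinity. A \emph{unit flow} is a function $\phi\ge0$ on $\cL$ with $\sum_i\phi(i)=1$ and $\phi(w)=\sum_j\phi(jw)$. Its \emph{energy} is $\sum_w\phi(w)^2$. We use two standard facts \citep[Chapter 2]{LP}: the least energy of a unit flow is the reciprocal of the conductance, and the tree is transient if and only if the conductance is positive.

\subsection{A branching process}
Given $\cL$, let the first generation consist of one particle of type $i$ for each letter $i\in\cL$. Independently for each $jw\in\cL$, a particle of type $w$ has a Poisson$(1)$ number of children of type $jw$. Let $\theta_k(\cL)$ be the probability that generation $k$ is nonempty, and put
\[
\theta(\cL):=\lim_{k\to\infty}\theta_k(\cL),\qquad \theta(s):=\theta(\cL(s)).
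\]
Let $\pi(w)$ be the probability that a particle of type $w$ has infinitely many descendants. Then $\theta(\cL)=1-\prod_i(1-\pi(i))$, and $\pi$ is the largest $[0,1]$-valued solution of
\begin{equation}\label{eq:pi}
\pi(w)=1-\exp\Big\{-\sum_{j:\,jw\in\cL}\pi(jw)\Big\}.
\end{equation}

\section{Theoretical results}\label{sec:res}

We first record the form that the theorem of \citet{L92} and \citet{M98} takes for our branching process.

\begin{proposition}\label{prop}
For every language, $c(w)\le\pi(w)\le2c(w)$ for all $w$, and
\[
1-e^{-c(\cL)}\le\theta(\cL)\le2c(\cL)\le2\Big(\sum_{k\ge1}\frac1{p(k)}\Big)^{-1}.
\]
In particular, $\theta(\cL)>0$ if and only if the history tree is transient.
\end{proposition}

\subsection{Arbitrary playing sequences}
The following is our main result.

\begin{theorem}\label{thm:main}
Fix $n\ge3$ and a playing sequence $s$.
\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{m\to\infty}\Pr[\text{equilibrium is reachable along $s$ in }G_{n,m}]\le1-e^{-\theta(s)}$.
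\item[(b)] If $s$ has bounded gaps, this probability tends to $1-e^{-\theta(s)}$.
\end{enumerate}
Thus, for a sequence with bounded gaps, the limit is positive if and only if the history tree is transient.
\end{theorem}

Part (a) bounds, in particular, the probability that the dynamic under $s$ itself converges. The clockwork tree consists of $n$ rays, so it is recurrent. For the random sequence all words are almost surely persistent, and $\theta=1-\eta^n$, where $\eta$ is the extinction probability of a Poisson$(n-1)$ Galton--Watson process. This is the constant in Theorem 4 of \citet{J26}.

\subsection{Sequences made of random blocks}
A \emph{block set} is a finite nonempty set $\cW$ of words, each containing every player. The \emph{$\cW$-dynamic} uses a concatenation of independent, identically distributed blocks, each block having positive probability. Let $\cL(\cW)$ consist of all subwords of concatenations of blocks. For a $D$-fair sequence $s$ and $g\ge D$, let $\cW_g(s)$ be the set of persistent words of $s$ with length in $[g,2g)$.

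\begin{theorem}\label{thm:blocks}
Fix $n\ge3$ and a block set $\cW$. Suppose that either
\begin{enumerate}
\item[(i)] some block consists of one or more rounds that all end with the same player, or
\item[(ii)] $\cW=\cW_g(s)$ for a $D$-fair sequence $s$ and some $g\ge D$.
\end{enumerate}
Then
\[
\lim_{m\to\infty}\Pr[\text{the $\cW$-dynamic on $G_{n,m}$ converges}]=1-e^{-\theta(\cL(\cW))}.
\]
The probability of drawing a game in which the $\cW$-dynamic converges almost surely from every initial profile has the same limit.
\end{theorem}

Condition (i) covers reshuffling the players in every round, and clockwork play with occasional random irregularities. The conditions serve to exclude small traps other than equilibria. For instance, the blocks $12123$ and $121212123$ never leave a four-cycle of players 1 and 2 if player 3 is content at the starting corner.

\subsection{Rarely spliced sequences}
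For large $g$, the $\cW_g(s)$-dynamic follows $s$ for a long time and then jumps to another place in $s$. Its deterministic counterpart is a \emph{splice} of $s$: an infinite concatenation of persistent words of $s$ whose lengths tend to infinity.

\begin{theorem}\label{thm:splice}
Fix $n\ge3$ and a $D$-fair sequence $s$.
\begin{enumerate}
\item[(a)] Suppose that the history tree is transient. Then the limit in Theorem \ref{thm:blocks} for $\cW_g(s)$ is at least $1-e^{-\theta(s)}>0$ for every $g\ge D$. Moreover, there is a splice of $s$ under which, with probability at least $1-e^{-\theta(s)}-o(1)$, the dynamic converges from every initial profile.
\item[(b)] Suppose that the history tree is recurrent. Then that limit tends to $0$ as $g\to\infty$, and under every splice of $s$ the probability of convergence tends to $0$.
\end{enumerate}
\end{theorem}

\subsection{How many patterns are needed}

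\begin{corollary}\label{cor}
Fix $n\ge3$.
\begin{enumerate}
\item[(a)] If $\sum_k1/p(k)=\infty$ for the sequence $s$, in particular if $p(k)=O(k\log k)$, then equilibrium is reachable along $s$ with probability tending to $0$.
\item[(b)] For every $\varepsilon>0$ there is a deterministic sequence with bounded gaps and $p(k)=O(k\log^{1+\varepsilon}k)$ under which the dynamic converges from every initial profile with probability bounded away from $0$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

The bound in (b) concerns persistent words only. We do not bound the number of words that occur finitely often in that sequence.

\section{Examples}\label{sec:ex}

Let $\mathsf a=123\cdots n$ and $\mathsf b=213\cdots n$ be two rounds that differ in who goes first.

\subsection{Orders that fail}
A periodic sequence has bounded $p(k)$, so no fixed period is long enough. Aperiodicity is not enough either. If the rounds $\mathsf a$ and $\mathsf b$ alternate according to the Thue--Morse sequence, or any automatic or Sturmian sequence, then $p(k)=O(k)$ \citep[Chapter 10]{AlS}, and Corollary \ref{cor}(a) applies. It also applies if the cyclic order is reshuffled infinitely often at intervals that tend to infinity, since a persistent word then contains at most one change of order.

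\subsection{Polynomial orders}
Fix an irrational $\alpha$. Let round $t$ be $\mathsf a$ if the fractional part of $\alpha t^d$ is less than $1/2$, and $\mathsf b$ otherwise. For $d=1$ we have $p(k)=O(k)$, and the tree is recurrent.

For $d\ge4$ it is transient. Let $\phi(w)$ be the limiting fraction of rounds at whose end $w$ has just been played. By the equidistribution theorem of \citet{W}, $\phi$ is the unit flow obtained by coding the values at $r=0,1,\dots$ of a polynomial $\alpha(-r)^d+\sum_{i<d}\beta_ir^i$, with independent uniform coefficients $\beta_i$ modulo one. Any four of these values are independent and uniform. By the fourth moment bound, two independent codings agree for $j$ rounds with probability at most $3/j^2$. The energy of $\phi$ is therefore at most $n(1+\sum_j3/j^2)$.

\subsection{One coin toss per round}
Let $n=3$ and $\cW=\{\mathsf a,\mathsf b\}$. For $|w|\ge2$, the value of $\pi(w)$ depends only on the position of the first letter of $w$ within its round. So \eqref{eq:pi} becomes
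\[
\pi_1=1-e^{-\pi_3},\qquad\pi_2=1-e^{-\pi_1},\qquad\pi_3=1-e^{-2\pi_2},
\]
and $\theta=1-e^{-2(\pi_1+\pi_2+\pi_3)}\approx0.897$. By Theorem \ref{thm:blocks}, the limiting probability of convergence is about $0.592$, for any coin that can land on both sides. The corresponding figures are $0$ for the clockwork sequence and about $0.629$ for the random sequence.

\appendix
\section{Proofs}

\subsection{Proofs of the main results}
We state three lemmas and deduce the results of Section \ref{sec:res} from them. The lemmas are proved in Section \ref{sec:lem}.

Fix a language $\cL$, and write $\theta_k$ and $\theta$ for its survival probabilities. An \emph{approach} of length $k$ to a PNE $\bx$ is a walk $\ell_1\to\dots\to\ell_k$ whose directions spell a word of $\cL$ and in which only the last line contains $\bx$. Let $E_k$ be the event that some PNE has an approach of length $k$.

\begin{lemma}\label{lem:poisson}
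For every language and every $k$, $\Pr[E_k]\to1-e^{-\theta_k}$.
\end{lemma}

\begin{lemma}\label{lem:reach}
Suppose that all words of $\cL$ are $D$-fair. Let $\cS\subseteq\cL$ and $H\ge0$ be such that every word of $\cL$ can be turned into a word of $\cS$ by adding at most $H$ letters in front. Then for every $k$,
\[
\limsup_{m\to\infty}\Pr[E_k\text{ occurs and no word of $\cS$ succeeds}]\le\theta_k-\theta.
\]
\end{lemma}

A \emph{closed class} for a block set is a minimal nonempty set of profiles that every block maps into itself. The block set \emph{branches} if it has two concatenations with the same first letter, neither of which is a prefix of the other.

\begin{lemma}\label{lem:closed}
Suppose that $\cW$ branches and satisfies (i) or (ii) of Theorem \ref{thm:blocks}. There is $\delta>0$ such that, with high probability, every closed class either is a single PNE or has at least $\delta q$ profiles.
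\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
Truncate the tree and the branching process at level $k$. Both $c(w)$ and $\pi(w)$ then equal one on level $k$. Closer to the root, $\pi$ obeys \eqref{eq:pi}, and the series and parallel laws give $c(w)=x/(1+x)$ with $x=\sum_jc(jw)$. Since
\[
\frac{x}{1+x}\le1-e^{-x}\le\frac{x}{1+x/2}\qquad(x\ge0),
\]
induction gives $c\le\pi\le2c$. Let $k\to\infty$. The bounds on $\theta$ follow from $\theta=1-\prod_i(1-\pi(i))$. Finally, by Cauchy--Schwarz, level $k$ contributes at least $1/p(k)$ to the energy of any unit flow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A fixed word of length $L$ succeeds with probability at most $L/q$. Indeed, if $t\ge1$ is the first time at which $\bA^t$ is a PNE, then the $n-1$ lines through $\bA^t$ other than $\ell_t$ have not been used. Given the path so far, they all have winner $\bA^t$ with probability $1/q$.

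Fix $k$, and choose $t_0$ so that every word of length $k$ occurring in $s$ after time $t_0$ is persistent. With high probability no word of length at most $t_0+k$ succeeds. If a shift of $s$ first reaches a PNE after more steps than this, its last $k$ lines form an approach for $\cL(s)$. So the probability in (a) is at most $\Pr[E_k]+o(1)$. Apply Lemma \ref{lem:poisson} and let $k\to\infty$.

For (b), apply Lemmas \ref{lem:poisson} and \ref{lem:reach} with $\cS=\cL(s)$. Some persistent word succeeds with probability at least $1-e^{-\theta_k}-(\theta_k-\theta)-o(1)$. Again let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Take $\cL=\cL(\cW)$. The upper bound follows as in Theorem \ref{thm:main}(a), with $t_0=0$. If $\cW$ does not branch, every concatenation is a prefix of a periodic sequence $zzz\cdots$ with $z\in\cW$. Then $p(k)$ is bounded, $\theta=0$, and we are done. So assume that $\cW$ branches.

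Call a game \emph{$\cW$-solvable} if all its closed classes are equilibria. The profiles at the ends of blocks form a finite Markov chain, so this is equivalent to almost sure convergence from every profile. It remains to bound the probability of solvability from below.

Fix a block $z$ with first letter $i$. Let $\cS$ be the set of prefixes of concatenations that begin with $z$. Lemma \ref{lem:reach} applies, with $D$ and $H$ equal to twice the greatest block length. The success of a word of $\cS$ depends on the initial profile only through its line of direction $i$. Call such a line \emph{bad} if no word of $\cS$ succeeds from it. Then
\[
\E[\mathbf 1_{E_k}\cdot\#\{\text{bad lines}\}]\le(\theta_k-\theta+o(1))\,q.
\]
Let $Y$ be the number of profiles that lie on a bad line and are the winner of some line. The number of winners on a given line is at most one plus a Binomial$((n-1)m,1/m)$ variable, so it has bounded second moment. By Cauchy--Schwarz,
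\[
\E[\mathbf 1_{E_k}Y]\le Cq\,(\theta_k-\theta+o(1))^{1/2},
\]
where $C$ depends only on $n$.

A closed class that is not a PNE consists of winners on bad lines. By Lemma \ref{lem:closed}, outside an event of probability $o(1)$, the existence of such a class forces $Y\ge\delta q$. By Markov's inequality, the game is $\cW$-solvable with probability at least
\[
1-e^{-\theta_k}-C\delta^{-1}(\theta_k-\theta)^{1/2}-o(1).
\]
Let $k\to\infty$.
\end{proof}

The next lemma turns random sequences into deterministic ones.

\begin{lemma}\label{lem:diag}
Let $\cW_1,\cW_2,\dots$ be block sets covered by Theorem \ref{thm:blocks}, with $\theta(\cL(\cW_g))\ge\theta_*$ for all $g$. There is a sequence $z_1z_2\cdots$, with each $z_g$ a concatenation of blocks of $\cW_g$, under which the dynamic converges from every initial profile with probability at least $1-e^{-\theta_*}-o(1)$.
\end{lemma}

\begin{proof}
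Choose $m_1<m_2<\cdots$ so that $G_{n,m}$ is $\cW_g$-solvable with probability at least $1-e^{-\theta_*}-1/g$ for all $m\ge m_g$. Identify games that have the same responses. There are then finitely many pairs consisting of a $\cW_g$-solvable game with $m_g\le m<m_{g+1}$ and a profile of that game. Build $z_g$ by treating these pairs in turn. For each, play the word built so far, and append blocks that lead from the resulting profile to a PNE. Equilibria are absorbing, so $z_g$ works for all the pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:splice}]
We have $\cL(\cW_g(s))\supseteq\cL(s)$, and $\theta$ increases with the language. So (a) follows from Theorem \ref{thm:blocks} and Lemma \ref{lem:diag}.

For (b), let $\cL_*$ consist of the persistent words and the concatenations of two persistent words. We claim that $\theta(\cL_*)=0$. The particles with persistent types form the branching process of $\cL(s)$, so there are finitely many. Now suppose that $w$ is not persistent and $vw\in\cL_*$. The second of the two persistent pieces is then shorter than $w$, so $v$ is persistent. Hence the descendants of a particle of type $w$ are dominated by finitely many copies of the process of $\cL(s)$, and they too are finite in number. This proves the claim.

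Every word of $\cL(\cW_g(s))$ of length at most $g$ belongs to $\cL_*$. Thus $\theta(\cL(\cW_g(s)))\le\theta_g(\cL_*)\to0$. Every persistent word of a splice also belongs to $\cL_*$, so Theorem \ref{thm:main}(a) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from Proposition \ref{prop} and Theorem \ref{thm:main}(a).

For (b) we use a Toeplitz construction. Let $\gamma_j$ be the least power of $3$ that is at least $(j+1)^{1+\varepsilon}$, and let $j(r)$ be the exponent of $2$ in $r$. Build $s$ from pairs of rounds. In pair $r$, the first round is $\mathsf a$ if $j(r)$ is even, and the second is $\mathsf a$ if $\gamma_{j(r)}$ divides $r$. All other rounds are $\mathsf b$.

Suppose that the same run of $2^{J+1}$ pairs occurs at two places, $d$ pairs apart. If $j(d)<J$, the first run contains an index $r$ with $j(r)=j(d)+1$. Then $j(r+d)=j(d)$ has the wrong parity. So $2^J$ divides $d$. Put $h=\lfloor J/2\rfloor$. For large $J$ the first run also contains a multiple $r$ of $\gamma_h$ with $j(r)=h$. Since $j(r+d)=h$, it follows that $\gamma_h$ divides $d$. Thus $d\ge2^J\gamma_h$.

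Let $\phi(w)$ be the limiting fraction of pairs at whose end $w$ has just been played, taken along a subsequence for which all these limits exist. This is a unit flow on $\cL(s)$, and $\phi(w)=O(1/(k\log^{1+\varepsilon}k))$ for $|w|=k\ge2$. Its energy is finite, so $\theta(s)>0$.

Let $P_J=2^J\gamma_J$, and let $\cW_J$ be the set of pieces obtained by cutting $s$ after every $P_J$ pairs. This block set satisfies (i), and $\cL(\cW_J)\supseteq\cL(s)$. Apply Lemma \ref{lem:diag}. Since $P_J$ divides $P_{J+1}$, for each $J$ the resulting sequence is eventually a concatenation of blocks of $\cW_J$. In such a concatenation, a pair whose index is not divisible by $2^J$ is determined by its index modulo $P_J$. There are therefore at most $4P_J$ different runs of $2^J$ pairs, which gives $p(k)\le8nP_J$ for $k\le2^J$.
\end{proof}

\subsection{Lemmas}\label{sec:lem}
We prove Lemma \ref{lem:poisson}, then four auxiliary estimates, and then Lemmas \ref{lem:reach} and \ref{lem:closed}. A \emph{relabeling} permutes each player's actions. Relabelings preserve the joint distribution of the game and $\bA^0$, and this is what we mean by symmetry.

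\begin{proof}[Proof of Lemma \ref{lem:poisson}]
Fix $r$ profiles that differ pairwise in every coordinate, and condition on their being equilibria. We explore backwards. At the outset the lines through these profiles are \emph{found}, and those of direction $i\in\cL$ receive type $i$. For each found line $\ell$ of type $w$ with $|w|<k$, and each $jw\in\cL$, we \emph{query} $\ell$ as follows. We find all lines of direction $j$, not yet found, whose winner lies on $\ell$. They are children of $\ell$ and receive type $jw$.

Suppose that boundedly many lines have been found. The responses of the other lines are independent, each uniform on a set of $m-O(1)$ values. The candidates in a query are the $m$ disjoint lines of direction $j$ that meet $\ell$. Call a candidate exceptional if it contains the winner of a found line, if it meets $\ell$ at a point of another found line, or if its coordinate for player $w_1$ is shared with a found line. There are $O(1)$ exceptional candidates, and with probability $1-O(1/m)$ none becomes a child. Each other candidate becomes a child independently with probability $1/(m-O(1))$. So the number of children is asymptotically Poisson$(1)$.

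It follows that the explored forest converges in distribution to the first $k$ generations of $r$ independent branching processes. With high probability it also has the following properties.
\begin{enumerate}
\item[(F1)] Apart from arcs between lines through the same equilibrium, every arc between found lines goes from a child to its parent.
\item[(F2)] A child of a line of direction $i$ has an $i$-coordinate that no other line found up to that point has. It inherits its other coordinates from its parent.
\end{enumerate}
By (F1), the approaches of length $k$ correspond to the lines of generation $k$.

There are $(1+o(1))m^{nr}$ ordered $r$-tuples of the kind considered, and each consists of equilibria with probability $m^{-nr}$. There are $O(m^{nr-1})$ other tuples of distinct profiles, and each consists of equilibria with probability at most $m^{-nr}$. So the $r$th factorial moment of the number of equilibria with an approach of length $k$ tends to $\theta_k^r$. This number is therefore asymptotically Poisson$(\theta_k)$.
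\end{proof}

Call a nonempty set of lines \emph{self-contained} if, for each $j$, every $j$-coordinate of one of its lines is the response of one of its lines of direction $j$. The lines of a closed walk that uses every direction form a self-contained set.

\begin{lemma}\label{lem:self}
For fixed $N$, the expected number of self-contained sets of at most $N$ lines is $O(1)$. The expected number of those in which two lines of the same direction have the same response is $O(1/m)$.
\end{lemma}

\begin{proof}
Up to relabeling, there are $O(1)$ ways to specify such a set together with its responses. Suppose that a specification has $r$ lines and $r'\le r$ distinct pairs (direction, response). It involves only $r'$ actions, so it has at most $m^{r'}$ images under relabeling. Each image occurs with probability $m^{-r}$.
\end{proof}

In the next three lemmas, all constants depend only on $n$ and $D$.

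\begin{lemma}\label{lem:plane}
Fix a profile $\by$. Suppose that the responses of distinct lines are revealed one at a time, adaptively. Suppose that each revealed line is the last line of the path from $\by$ of a $D$-fair word whose other lines were revealed earlier. Then, with probability $1-O(m^{-n-1})$, for every $N$ and every plane, at most $C(N/m^{n-2}+\log m)$ of the first $N$ lines have their winner in that plane.
\end{lemma}

\begin{proof}
Consider a set $\Pi$ of profiles obtained by fixing the actions of a set $J$ of $d$ players. We prove the bound $x_d=C_d(N/m^d+\log m)$ for such sets by induction on $d$. The case $d=0$ is trivial.

An \emph{entry} is a revealed line with direction $j\in J$ and winner in $\Pi$. It lies in the set obtained from $\Pi$ by freeing player $j$. By induction that set contains at most $x_{d-1}$ of the first $N$ lines. Each of its lines of direction $j$ is an entry with conditional probability $1/m$ when revealed. By Chernoff's bound, outside a further event of probability $O(m^{-3n-1})$, there are $O(x_{d-1}/m+\log m)$ entries among the first $N$ lines.

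By fairness, a revealed line with winner in $\Pi$ lies at most $D$ steps after $\by$, or at most $D$ steps after an entry revealed no later than itself. The number of these lines is thus at most $n^{D+1}(1+\#\text{entries})$. Finish with a union bound over the $O(m^n)$ sets $\Pi$ and the values $N\le nq$.
\end{proof}

Consider the path $\ell_1,\dots,\ell_L$ of a $D$-fair word. Add a vertex $\ell_0$, representing $\bA^0$, with arcs to the $n$ lines through $\bA^0$. Put $R:=2D^2$. The path is \emph{clean} if
\begin{enumerate}
\item[(C1)] $\ell_a=\ell_b$ implies $|a-b|<D$, and
\item[(C2)] whenever a walk of at most $D$ arcs leads from $\ell_a$ to $\ell_b$, we have $|a-b|\le R$.
\end{enumerate}
A \emph{side entrance} at position $b$ is a walk of between $1$ and $D$ arcs, from some $\ell_a$ to $\ell_b$, whose penultimate vertex is not $\ell_{b-1}$.

\begin{lemma}\label{lem:clean}
The path fails to be clean with probability $O(L^2/q)$. For each $b$, the probability that it is clean and has a side entrance at $b$ is $O(1/m)$.
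\end{lemma}

\begin{proof}
Generate the path from independent uniform \emph{draws}: one for each player at time $0$, and one at each later step. The response of a line is the draw made at the step when it is first used. If (C1) holds up to time $t$, every coordinate of $\bA^t$ is a draw from the interval $(t-2D,t]$.

We first show that the path meets a self-contained set of at most $2D$ lines with probability $O(L/q)$. If it first meets a particular such set at time $t$, then no line of the set was used before time $t$. Given the earlier steps, the expected number of such unused sets containing $\ell_t$ is at most the unconditional expected number containing a fixed line. This is $O(1/q)$, by Lemma \ref{lem:self} and symmetry.

Suppose that (C1) fails. Take $\ell_a=\ell_b$ with $b-a\ge D$ and $b$ minimal. If $b-a<2D$, the lines $\ell_{a+1},\dots,\ell_b$ form a self-contained set of the kind just considered. Otherwise, the coordinates of $\ell_a$ and $\ell_b$ are draws from the disjoint intervals $(a-1-2D,a-1]$ and $(b-1-2D,b-1]$. So for each of $n-1$ players, two different draws in these intervals are equal. For given $a$ and $b$ this has probability $O(1/q)$.

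Suppose next that (C1) holds and (C2) fails. Cut the offending walk wherever it meets the path. Some piece has no interior vertex on the path and leads from $\ell_a$ to $\ell_b$ with $|a-b|>2D$. Fix $a$, $b$ and the directions of this piece, and generate it after the path, with new draws. Each coordinate of its last line is a new draw or a draw from $(a-2D,a]$. Each coordinate of $\ell_b$ is a draw from $(b-2D,b]$. Again the probability is $O(1/q)$. Summing over the choices proves the first assertion.

A side entrance at $b$ on a clean path starts within $R$ positions of $b$. Fix its starting position and directions, and generate it after the path. Its penultimate vertex and $\ell_{b-1}$ are distinct, and both point to $\ell_b$. By (C2), each was first used either on the side entrance or within $R$ steps of $b$. This leaves $O(1)$ possible pairs of steps. At the later of the two, a new line was used, and its winner fell on a different line passing through the profile produced at the earlier step. This has conditional probability at most $n/m$.
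\end{proof}

The following is the key estimate.

\begin{lemma}\label{lem:two}
Let $u\ne u'$ be $D$-fair words whose longest common suffix has length $\kappa\ge1$. The probability that their paths from $\bA^0$ have all of the following properties is $O(\kappa/q)$:
\begin{itemize}
\item both are clean and have no side entrance in their first $R$ positions;
\item the path of $u$ has no side entrance in the $D$ positions beginning at the first letter of the common suffix;
\item they have the same last line.
\end{itemize}
\end{lemma}

\begin{proof}
Write the paths as $(\ell_t)$ and $(\ell'_t)$. Follow them backwards from the end for as long as their lines agree. We arrive at $\ell_b=\ell'_{b'}$ with $\ell_{b-1}\ne\ell'_{b'-1}$. Position $b$ lies in the common suffix, so there are at most $\kappa$ possibilities for $(b,b')$. Fix one.

If $b\le D$, then $\ell_0\to\dots\to\ell_b$ is a side entrance of the second path at $b'$, and $b'\le R$ by (C2). This is excluded. So $b>D$, and likewise $b'>D$.

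For each player $j$ other than the direction of $\ell_b$, let $\alpha_j$ and $\alpha'_j$ be the last lines of direction $j$ before positions $b$ and $b'$ on the two paths. They occur fewer than $D$ steps earlier. They have the same response, namely the $j$-coordinate of $\ell_b$.

We claim that $\alpha_j\ne\alpha'_j$. Otherwise the part of the second path from $\alpha'_j$ to $\ell_b$ is a side entrance of the first path at $b$. By the second assumption, the $D$ letters before position $b$ then belong to the common suffix. So the two paths follow the same directions from $\alpha_j$ to $\ell_b$, which contradicts $\ell_{b-1}\ne\ell'_{b'-1}$.

Generate the first path and then the second, using independent draws as before. By (C2), each of $\alpha_j$ and $\alpha'_j$ is first used either within $R$ steps of $b$ on the first path or within $R$ steps of $b'$ on the second. So for each of $n-1$ players, two different draws from a fixed set of $O(1)$ draws are equal. These events involve disjoint sets of draws, and their joint probability is $O(m^{-(n-1)})$.
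\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reach}]
Condition on a fixed profile $\bx$ being a PNE, an event of probability $m^{-n}$. Then $\bx$ has an approach of length $k$ with probability $\theta_k+o(1)$. We show that, with probability at least $\theta-o(1)$, it has such an approach and some word of $\cS$ leads from $\bA^0$ to $\bx$. A union bound over $\bx$ then proves the lemma. We may assume that $\theta>0$.

\medskip\noindent\emph{Step 1: choosing targets.}
Fix a large number $M$. Given generation $h$ of the branching process, the probability of extinction is the product of $1-\pi(w)$ over its particles. By L\'evy's zero--one law, this product tends to zero almost surely on survival. Since $\pi\le1-e^{-n}$ and $\pi\le2c$, the sum of $c(w)$ over generation $h$ then tends to infinity.

We have $c(w)\le\sum_jc(jw)$. So each $w$ with $c(w)>0$ has a descendant $w^+$, $D$ levels further on, with $c(w^+)\ge n^{-D}c(w)$. A particle of type $w$ has a descendant of type $w^+$ with probability at least $(1-1/e)^D$. Select one such descendant for each particle of generation $h$ that has one. These selections are independent. By Chebyshev's inequality, if $h\ge k$ is large, the selected particles have total conductance at least $M$ with probability at least $\theta-1/M$.

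Run the exploration of Lemma \ref{lem:poisson} from $\bx$ up to generation $h+D$. By (F2) and fairness, two lines of that generation with different ancestors in generation $h$ share no coordinate. So with probability at least $\theta-2/M$, for large $m$, the exploration finds a bounded number of lines, among which are \emph{targets} $\lambda_1,\dots,\lambda_r$ with these properties: they lie in the last generation, no two share a coordinate, and their types have conductances $c_a>0$ with $\sum_ac_a\ge M$. Fix such an outcome. Only finitely many lists of types are possible, so the estimates below are uniform over outcomes.

Let $G$ be an unconditioned random game, and obtain $G'$ from it in two steps. Give the found lines their observed responses. Then redraw, uniformly among the permitted values, every other response that contradicts the exploration. The game $G'$ has the required conditional distribution. The winner in $G$ of a redrawn line lies on a queried line, and no target was queried. Steps 2 and 3 take place in $G$.

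\medskip\noindent\emph{Step 2: weighting the words.}
Consider a target $\lambda_a$ of type $w$. On the words of $\cL$ that end in $w$, take the flow $\phi\ge0$ with
\[
\phi(w)=1,\qquad\phi(v)=\sum_j\phi(jv),\qquad\sum_v\phi(v)^2=1/c_a.
\]
The last series converges. We can therefore choose integers $K=K(m)\to\infty$, the same for all targets, such that
\begin{equation}\label{eq:K}
K=o(\sqrt q)\qquad\text{and}\qquad K^{-2}\sum_{|v|>K}\phi(v)^2=o(1/q).
\end{equation}
Define a probability measure by $\nu(v)=\phi(v)/K$ for $K<|v|\le2K$. For every $z$ ending in $w$,
\begin{equation}\label{eq:suffix}
\nu\{v:v\text{ ends in }z\}\le\phi(z).
\end{equation}

For each $v$, fix an extension $\bar v\in\cS$ by at most $H$ letters. Let $u_v$ be $\bar v$ with its last $|w|-1$ letters removed. If the path of $u_v$ in $G'$ has last line $\lambda_a$, then $\bar v$ leads to $\bx$.

Call a suffix $z$ of $v$, with $|w|\le|z|<|v|$, \emph{light} if $\phi(z)>q^{-2}$ and the next longer suffix of $v$ carries flow at most $\phi(z)/2$. As in the heavy-path decomposition of \citet{ST}, there are few of these: at most $2\log_2q+1$. We \emph{protect} the following positions of $u_v$: the first $R+H+D$, the last $D$, and the $D$ positions beginning at the first letter of each light suffix.

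The path of $u_v$ is \emph{good} if it is clean, has no side entrance at a protected position, and has at most $\sqrt m$ different profiles in each plane. Its length is $o(\sqrt q)$, and $\sqrt q\le m^{n-2}$. By Lemmas \ref{lem:plane} and \ref{lem:clean}, it is good with probability $1-o(1)$, uniformly in $v$.

\medskip\noindent\emph{Step 3: the second moment.}
Put
\[
Z_a:=q\sum_v\nu(v)\,\mathbf 1\{\text{the path of $u_v$ is good and has last line }\lambda_a\}.
\]
Goodness is invariant under relabeling. By symmetry, $\E Z_a=1-o(1)$ and
\[
\E Z_a^2=q\sum_{v,v'}\nu(v)\nu(v')\Pr[\text{both paths are good and have the same last line}].
\]
Let $z$ be the longest common suffix of $v$ and $v'$. We divide the pairs into three groups.

First, pairs with $u_v=u_{v'}$ have total weight at most $(H+1)\sum_v\nu(v)^2$, since at most $H+1$ words have the same extension. This is $o(1/q)$ by \eqref{eq:K}.

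Second, pairs with $\phi(z)\le q^{-2}$ have total weight at most $q^{-2}$. To see this, fix $v$ and apply \eqref{eq:suffix} to its shortest suffix with flow at most $q^{-2}$.

Lemma \ref{lem:two} applies to every remaining pair, possibly after exchanging $v$ and $v'$. Indeed, if $z$ is a proper suffix of both words, it is light for at least one of them. If instead $z=v$, the common suffix of $u_v$ and $u_{v'}$ begins within the first $H+1$ letters of $u_v$. In both cases the required positions are protected, and $\kappa\le2(|z|-|w|+1)$ for large $m$. By \eqref{eq:suffix}, the mean of $|z|-|w|+1$ under $\nu\times\nu$ is at most $\sum_v\phi(v)^2=1/c_a$. Hence
\[
\E Z_a^2\le C/c_a+o(1),
\]
where $C$ depends only on $n$ and $D$.

Two different targets share no coordinate, so the pair has at least $(m-1)^{2(n-1)}$ images under relabeling. By symmetry, $\E Z_aZ_b\le1+o(1)$ for $a\ne b$. Thus $Z:=\sum_ac_aZ_a$ has mean $\sum_ac_a-o(1)$ and variance at most $C\sum_ac_a+o(1)$. Chebyshev's inequality gives
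\begin{equation}\label{eq:Z}
\Pr[Z\le M/2]\le4C/M+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: passing to $G'$.}
A good path $\ell_1,\dots,\ell_L$ does not use its last line earlier. Otherwise $\ell_L=\ell_{L-d}$ for some $0<d<D$. There is no side entrance in the last $D$ positions, so $\ell_t=\ell_{t-d}$ for all $t\in[L-D,L]$. Iterating this identity contradicts (C1).

Call a good path with last line $\lambda_a$ \emph{spoiled} if one of its profiles lies on a found line $\ell\ne\lambda_a$. Such an $\ell$ has a coordinate, say for player $i$, that $\lambda_a$ does not share. The permutations of $i$'s actions that fix $\lambda_a$ carry $\ell$ to at least $m-1$ disjoint lines in one plane. The path has profiles on at most $\sqrt m$ of them. By symmetry, the probability that a given word has a good path that ends on $\lambda_a$ and has a profile on $\ell$ is at most $\sqrt m/(q(m-1))$. So the expected contribution of spoiled paths to $Z$ is $o(1)$.

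By \eqref{eq:Z}, with probability at least $1-4C/M-o(1)$ some good path ends on its target and is not spoiled. None of its lines before the last is found or redrawn, so it ends on the same target in $G'$. The probability that we set out to bound is therefore at least $(\theta-2/M)(1-4C/M)-o(1)$. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
For a closed class $\cC$, let $\Lambda$ be the set of lines used by blocks started in $\cC$. Then $|\Lambda|=O(|\cC|)$. There is a closed walk whose lines are exactly those of $\Lambda$, so $\Lambda$ is strongly connected and self-contained. Below, degrees count the arcs with both ends in $\Lambda$.

\medskip\noindent\emph{Step 1: classes are bounded or large.}
Let $\Lambda$ span $|\Lambda|+\Delta$ arcs. At most $\Delta$ lines have out-degree greater than one. Since $\cW$ branches, every line of $\Lambda$ leads to such a line within a bounded number $h$ of steps. All in-degrees are positive, so a subset $X\subseteq\Lambda$ has at most $|X|+\Delta$ in-neighbors. Hence $|\Lambda|\le(h+1)^2\Delta$. In particular $\Delta>0$.

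Fix a profile $\by$, and reveal one at a time all lines used by concatenations started at $\by$, as in Lemma \ref{lem:plane}. Call a line a \emph{collision} if its winner lies on another line that passes through the winner of a previously revealed line. If $\by\in\cC$, the revealed set is $\Lambda$. Among the in-neighbors of any line, all but the first to be revealed are collisions. So there are at least $\Delta/(n-1)\ge\beta|\Lambda|$ collisions, for a constant $\beta>0$.

The earlier winner involved in a collision lies in one of the $n-1$ planes containing the new line. As long as the bound of Lemma \ref{lem:plane} holds, each of the first $N$ lines is therefore a collision with conditional probability at most
\[
\rho_N:=C\Big(\frac Nq+\frac{\log m}m\Big).
\]
The probability that the bound holds and that these lines include $\beta N$ collisions is at most $(2\rho_N^\beta)^N$. For large $m$ we have $\rho_N\le m^{-1/2}$ when $N\le\sqrt m$. For a small constant $\delta_0>0$, we also have $2\rho_N^\beta\le1/2$ when $N\le\delta_0q$. So for a large constant $N_0$, the sum over $N_0\le N\le\delta_0q$ is $O(m^{-n-1})$. By a union bound over $\by$, with high probability every closed class has $|\Lambda|<N_0$ or $|\Lambda|>\delta_0q$.

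\medskip\noindent\emph{Step 2: bounded classes are equilibria.}
Suppose that $|\Lambda|<N_0$. By Lemma \ref{lem:self}, we may assume that each line of $\Lambda$ is determined by its direction and response. If $\ell'\to\ell$, the response of $\ell'$ is a coordinate of $\ell$. So a self-contained subset of $\Lambda$ contains all in-neighbors of its lines, and by strong connectivity it equals $\Lambda$. In particular, every closed walk in $\Lambda$ that uses all directions visits all of $\Lambda$.

Assume (i), with player $n$ last in every round of the given block. Repeating that block from a profile of $\cC$ leads to a periodic walk, which visits all of $\Lambda$. Let $\bx^t$ be its profile after round $t$. The action $x^t_n$ determines the last line of that round, and hence $\bx^t$. For $j\ne n$, the action $x^t_j$ determines the line used by $j$, hence $x_n^{t-1}$, and hence $\bx^{t-1}$. So if $r$ is the least period of $(\bx^t)$, then for every $j$ we have $x_j^t=x_j^{t'}$ exactly when $r$ divides $t-t'$. If $r=1$, the class is a PNE.

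If $r\ge2$, every move changes the mover's action. Take a line $\ell\in\Lambda$ of direction $j$ and a step at which the walk uses it. Let $\ell'\to\ell$ be an arc in $\Lambda$, where $\ell'$ has direction $i$. By its response, $\ell'$ is the line used at the latest earlier move of $i$. The two lines meet, so each player other than $i$ and $j$ has the same action at both moves. If $i\ne n$ and the two moves are in different rounds, then $j\ne n$ and player $n$ moves exactly once between them, which is impossible. In every other case, the intervening moves are made by distinct players other than $i$ and $j$, so there are none. Thus $\ell'$ is the line used immediately before $\ell$. All in-degrees are therefore one, contradicting $\Delta>0$.

Now assume (ii). Every persistent word of length at least $g$ is a concatenation of blocks. Play a very long persistent word from a profile of $\cC$. All profiles from time $g$ onwards belong to $\cC$, and this part of the path contains a closed walk that uses every direction. Hence all winners of lines of $\Lambda$ lie in $\cC$. Every player begins some block, so $\Lambda$ consists exactly of the lines that meet $\cC$.

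Let $N_i$ be the number of lines of direction $i$ in $\Lambda$. Exactly $N_i$ actions of player $i$ occur in $\cC$, namely the responses of these lines. For $j\ne i$, taking the $i$-coordinate maps the $N_j$ lines of direction $j$ onto these actions. So all the $N_i$ are equal, and all these maps are bijections.

Suppose that some player could change action at a profile of $\cC$. Then $\cC$ would contain two profiles differing only in that player's action. Choose two other players $i$ and $j$, which is possible since $n\ge3$. The lines of direction $j$ through the two profiles are distinct and have the same $i$-coordinate, a contradiction. So $\cC$ is a PNE.
\end{proof}

\end{document}
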